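# The Order of the Bias of the Front-Door Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical criteria decide whether the front-door functional equals the causal effect. We determine how far apart the two can be when it does not. Given a causal DAG with latent variables and a bound on the strength of each edge, we find the worst-case bias up to a factor that depends on neither the strengths nor the state spaces. The answer is given by families of subgraphs whose overlaps form a 2-connected graph or a single edge, and open paths alone do not determine it. Linear Gaussian models can have a bias as small as the square of the worst case, and computing the order of the bias is NP-hard. These results follow from a general theorem, which gives the order of the bias of every functional in a class containing all outputs of the ID algorithm.

## 1. Introduction

The front-door functional of Pearl [12] is

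$$F(\mathbf x,\mathbf y)=\sum_{\mathbf z}P(\mathbf z\mid \mathbf x)\sum_{\mathbf x'}P(\mathbf y\mid \mathbf z,\mathbf x')P(\mathbf x').$$

Wu and Robeva [18] proved that it equals the causal effect $P_{\mathbf x}(\mathbf y)$ under two conditions. In the d-separation form of [6, Theorem 3.5] and [19], these are:

- (i) $\mathbf X\perp\mathbf Z$ in $G_{\underline{\mathbf X}}$.
- (ii) $\mathbf X\perp\mathbf Y\mid\mathbf Z$ in $G_{\overline{\mathbf X}}$.

Freni, Henckel and Weichwald [6] then found a necessary and sufficient criterion. It can be checked in linear time, and whenever it fails there is a linear Gaussian counterexample.

In applications, however, one can usually argue only that an edge is weak, not that it is absent. The size of the bias then matters, and the proof in [18] that (ii) is necessary suggests that this size has a structure of its own. On a chain of $k$ colliders, the bias computed there has the factor $(-1/16)^{k-1}$, after extensive cancellation in the sum over $\mathbf z$.

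We describe this cancellation in every graph. Let $\operatorname{Bias}_F(\gamma)$ be the largest bias of $F$ among models in which each edge $e$ has strength at most $\gamma_e\in[0,\infty]$. Section 3 defines certain lists of subgraphs, called *obstructions*, and gives each a weight that is a product of edge strengths.

**Theorem 1.1 (Main Theorem).** *Let $G$ be a DAG with one treatment $X$ and any sets of outcomes and mediators. There are constants $c,C>0$, depending only on these data, such that for every $\gamma$,*

$$c\,W(\gamma)\le \operatorname{Bias}_F(\gamma)\le C\,W(\gamma).$$

*Here $W(\gamma)$ is the largest weight of an obstruction, or $0$ if there is none.*

The method is not special to $F$. We attach to each functional an integer *index* on finite *diagrams* over $G$, and prove the following.

**Theorem 1.2.** *For every DAG, all sets of treatments and outcomes, and every functional in the sense of Definition 2.2, the worst-case bias is within constant factors of the largest weight of a connected diagram of nonzero index. The constants depend only on the graph and the functional.*

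Section 2 fixes notation. Section 3 defines obstructions and diagrams, and gives examples and consequences. Theorems 1.2 and 1.1 are proved in Sections 4 and 5, and the consequences in Section 6.

## 2. Preliminaries

### 2.1. Foundations and Problem Statement

**2.1.1. Notation and Standing Assumptions.** Let $G=(\mathbf V\sqcup\mathbf U,\mathbf E)$ be a DAG with latent vertices $\mathbf U$, and let $\mathbf X,\mathbf Y,\mathbf Z\subset\mathbf V$ be disjoint. We identify a subgraph with its set of edges. The graphs $G_{\overline{\mathbf X}}$ and $G_{\underline{\mathbf X}}$ lack the edges into and out of $\mathbf X$, respectively. A *trek* is a path without colliders.

A *model* gives each vertex $v$ a finite state space, of any size, and a strictly positive kernel $p_v(s_v\mid s_{Pa(v)})$. The effect $P_{\mathbf x}$ is defined by the truncated factorization. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants depending only on the graph and the functional.

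**2.1.2. Edge Strengths.** We measure strength by a log risk ratio, as in [4, 15].

**Definition 2.1.** A model *obeys* $\gamma\in[0,\infty]^{\mathbf E}$ if, for each edge $u\to v$, changing $s_u$ alone changes $\log p_v(s_v\mid s_{Pa(v)})$ by at most $\gamma_{u\to v}$. We put $\theta_e=\min\{1,\gamma_e\}$.

Thus $\gamma_e=0$ deletes an edge, and $\gamma_e=\infty$ leaves it unrestricted.

A *star* $(v,S)$ consists of a *head* $v$, a nonempty set $S\subseteq Pa(v)$, and the edges from $S$ to $v$. Its *weight* is $\min_{u\in S}\theta_{u\to v}$. Grouping the edges of a subgraph $H$ by their heads gives the stars of $H$. The product of their weights is $w(H)$.

**2.1.3. Functionals and Their Bias.** Each variable in a formula is a *copy* of a vertex. A vertex may have several copies, such as $x$ and $x'$. The *degree* of a variable is $1$ in a marginal containing it and $0$ in any other marginal. Degrees add under multiplication, subtract under division, and are unchanged by sums over other variables.

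**Definition 2.2.** A *functional* $f$ is built from marginals of $P(\mathbf v)$ by multiplication, division, and summation over variables of degree $1$. The outcome variables $\mathbf y$ must have degree $1$ in $f$, and all other unsummed variables degree $0$. Its *worst-case bias* is

$$\operatorname{Bias}_f(\gamma)=\sup\ \min\Big\{1,\sum_{\mathbf y}|f-P_{\mathbf x}(\mathbf y)|\Big\}.$$

The supremum is over all models obeying $\gamma$ and all values of the remaining variables.

The adjustment formula, $F$, and the outputs of the ID algorithm [16] are functionals. We call $f$ *valid* in a graph if it equals the effect in all models of that graph.

### 2.2. Technical Background and Tools

**2.2.1. Centered Coordinates.** Given a model, define distributions $q_v$ in topological order by averaging $p_v$ over independent parents $s_u\sim q_u$. From now on, $\mathbb E$ denotes averaging over independent variables with these laws. The Hoeffding decomposition [8] in the parent variables gives

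$$\frac{p_v(s_v\mid s_{Pa(v)})}{q_v(s_v)}=1+\sum_{\varnothing\ne S\subseteq Pa(v)}h_{v,S}(s_v,s_S).\tag{2.1}$$

Each $h_{v,S}$ has mean zero in each argument separately. For the argument $s_v$, this holds because $p_v$ sums to one.

We call any family $(q,h)$ with this mean-zero property a *system*. A system defines a model whenever the right sides of (2.1) are positive.

**2.2.2. Expressions and Networks.** For a subgraph $K$ and values $\mathbf a$ of a vertex set $A$, define the *atom*

$$L^K(\mathbf a)=\mathbb E\prod_v\Big(1+\sum_{\varnothing\ne S\subseteq Pa_K(v)}h_{v,S}\Big),$$

where $s_A=\mathbf a$ is fixed and all other variables are averaged. We call each factor of this product a *slot*. A slot is the average of (2.1) over the parents not in $Pa_K(v)$, so it is positive in every model.

We omit $K$ when $K=G$. Writing $q(\mathbf a)=\prod_{v\in A}q_v(a_v)$, we have

$$L(\mathbf a)=\frac{P(\mathbf a)}{q(\mathbf a)},\qquad L^{G_{\overline{\mathbf X}}}(\mathbf x,\mathbf y)=\frac{P_{\mathbf x}(\mathbf y)}{q(\mathbf y)}.$$

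An *expression* is built from atoms by products, reciprocals and averages. Averaged variables are *bound*, and the others are *free*. By the degree conditions, every functional is $q(\mathbf y)$ times an expression. Every expression equals $1$ when $h=0$.

For an expression $\Phi$ and $n\ge1$, let $\Phi_n$ be obtained by replacing each reciprocal with an $n$th power. Write each power as a product of $n$ copies, renaming the variables that are bound inside each copy. Then $\Phi_n$ is a single average of a product of slots, which we call its *network*.

**2.2.3. Chromatic Polynomials.** A *block* is a single edge or a 2-connected graph. Let $\chi_\Gamma$ be the chromatic polynomial of a simple graph $\Gamma$.

**Lemma 2.3.** *Suppose $\Gamma$ has an edge, and let $B$ be $\Gamma$ without its isolated vertices. Then $\chi_\Gamma'(1)\neq0$ if and only if $B$ is a block. In that case its sign is $(-1)^{|B|}$, where $|B|$ counts vertices.*

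This is Crapo's theorem [2] on the beta invariant, applied to the cycle matroid of $\Gamma$.

## 3. Main results

For the front-door functional, let $X$ be a single vertex. We may assume that the outcome is a single vertex $Y$ without children. Otherwise, add such a vertex with an unrestricted edge from each outcome. Both $F$ and $P_x$ then pass through the same kernel, which can be arbitrarily close to a copy, so the worst-case bias is unchanged.

Vertices outside $\{X,Y\}\cup\mathbf Z$ are called *inner*.

**Definition 3.1 (Sheet).** A *sheet* is a nonempty subgraph with two properties. Each of its inner vertices lies on at least two of its stars. Any two of its stars are joined by a chain of its stars in which consecutive stars share an inner vertex.

Two sheets *overlap* if they have a common inner vertex or a common head.

**Definition 3.2 (Obstruction).** Let $H_0,H_1,\dots,H_r$ be sheets, with $r\ge1$, except that $H_0$ may be empty. Repetitions are allowed. Their *overlap graph* $\Gamma$ has vertices $0,\dots,r$. It contains the edge $01$, the edge $0j$ whenever $j\ge1$ and $H_j$ contains $X$, and the edge $ij$ whenever $i\ne j$ and $H_i,H_j$ overlap.

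The list is an *obstruction* if the following hold.

- (a) $Y$ lies in $H_1$ and in no other sheet. If $H_0\neq\varnothing$, then $H_0$ has an edge into $X$ and none out of $X$.
- (b) Each vertex of $\mathbf Z$ that occurs lies on at least two stars, counted over the whole list. The nonempty sheets are connected through shared vertices of $\mathbf Z$.
- (c) Without its isolated vertices, $\Gamma$ is a block.
- (d) If this block is a single edge, then $H_0\ne\varnothing$ or $H_1$ has an edge out of $X$.

Its *weight* is $\prod_j w(H_j)$.

Theorem 1.1 can now be written as

$$\operatorname{Bias}_F(\gamma)\asymp\max_{\text{obstructions}}\ \prod_j w(H_j).$$

In particular, $F$ is invalid in the union of the sheets of any obstruction.

**Example 3.3.** Consider the chain of [18],

$$X\to Z_1\leftarrow U_1\to Z_2\leftarrow\cdots\to Z_k\leftarrow U_k\to Y.$$

Deleting any edge restores (ii), so every obstruction uses every edge. Each $Z_i$ has no children, so by (b) it is the head of at least two stars. Hence no obstruction has weight above $\prod_e\theta_e$.

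Cutting the chain at its colliders gives an obstruction of exactly this weight, so

$$\operatorname{Bias}_F\asymp\prod_e\theta_e.$$

Its overlap graph is a cycle of length $k+2$, with $\chi'_\Gamma(1)=(-1)^k$. This matches the alternation of signs found in [18].

Now add unrestricted edges $Z_i\to Y$. They create no new open path from $X$ to $Y$ given $\mathbf Z$, and every edge of the chain is still needed. But the whole graph is now an obstruction with one sheet, and

$$\operatorname{Bias}_F\asymp\theta_{U_k\to Y}\prod_{i=1}^k\ \min_{e\text{ into }Z_i}\theta_e.$$

If the edges into $\mathbf Z$ have strength $\gamma\le1$ and the others are unrestricted, the bias has grown from order $\gamma^{2k}$ to order $\gamma^k$.

**Example 3.4.** Let $X\to T\to Z\to Y$ and $T\leftarrow U\to Y$, where only $T\to Z$ is restricted, with strength $\gamma\le1$. The whole graph is an obstruction, so $\operatorname{Bias}_F\asymp\gamma$.

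For an explicit model, take independent fair signs $X,U$. Put $T=XU$, let $Z$ be a sign with conditional mean $\alpha T$, and put $Y=UZ$. The mean of $Y$ under $P_x$ is $\alpha x$, while its mean under $F$ is $0$. A little noise makes this model positive.

Compare a linear Gaussian model with coefficient $\alpha$ on $T\to Z$ and all other parameters fixed. The error in the front-door slope is minus the coefficient of $X$ in the regression of $Y$ on $(X,Z)$. This is proportional to $\operatorname{Cov}(X,U\mid Z)=O(\alpha^2)$. Linear models therefore miss the leading order of the bias.

The examples show that a weak edge can be paid for once or twice. These are the two extremes.

**Corollary 3.5.** *Let $w_*$ be the largest value of $w(K)$ over the subgraphs $K$ in which $F$ is invalid, or $0$ if there are none. Then*

$$c\,w_*^2\le\operatorname{Bias}_F(\gamma)\le C\,w_*.$$

*In particular, if one edge has strength $\gamma\le 1$ and all others are unrestricted, the bias is zero or has order exactly $1$, $\gamma$ or $\gamma^2$.*

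If all edges have the same strength $\gamma\le1$, then $\operatorname{Bias}_F\asymp\gamma^{\omega(G)}$, where $\omega(G)$ is the least number of stars in an obstruction.

**Theorem 3.6.** *Given $G,X,Y,\mathbf Z$ and an integer $d$, it is NP-complete to decide whether $\omega(G)\le d$.*

We next define the terms in Theorem 1.2. Fix two expressions $\Phi,\Psi$.

**Definition 3.7 (Diagram and Index).** A *diagram* $D$ has finitely many *nodes*, each a copy of a vertex, and a finite nonempty family of stars. A star of type $(v,S)$ joins one copy of $v$ to one copy of each $u\in S$. The free variables are nodes. Every other node is called *bound* and must lie on at least two stars.

The diagram is *connected* if its stars are connected through bound nodes. Its weight $w(D)$ is the product of the weights of its stars.

An *embedding* of $D$ in a network consists of two injections. One sends nodes to variables that are copies of the same vertices, fixing the free variables. The other sends stars to slots. A star of type $(v,S)$ must go to a slot containing the term $h_{v,S}$ evaluated at the images of its nodes.

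The number of embeddings in $\Phi_n$ minus the number in $\Psi_n$ is a polynomial in $n$ (Section 4, Step 2). Its value at $n=-1$ is the *index* $\operatorname{ind}(D)$.

In Theorem 1.2 we take $\Phi=f/q(\mathbf y)$ and $\Psi=P_{\mathbf x}(\mathbf y)/q(\mathbf y)$. The theorem then reads

$$\operatorname{Bias}_f(\gamma)\asymp\max\{w(D):D\text{ connected},\ \operatorname{ind}(D)\ne0\},$$

where an empty maximum is $0$.

### 3.1. Discussion and Implications

For one treatment, the case $\gamma\equiv\infty$ of Theorem 1.1 is a complete validity criterion, necessarily equivalent to that of [6]. Two features of that result do not extend to the size of the bias. Linear Gaussian models no longer suffice, by Example 3.4. There is also no polynomial-time algorithm unless P = NP, by Theorem 3.6.

Earlier quantitative results are of three kinds. Wright's rule [17] and its uses in sensitivity analysis [1] concern linear models. Bias formulas and bounds are known for particular structures, including front-door adjustment [7], unmeasured confounding [4] and M-bias [3]. There are also upper bounds for general graphs. Schulman and Srivastava [15] bound the effect of deleting weak edges, and Polyanskiy and Wu [13] bound conditional mutual information in bipartite networks by percolation. Our bounds are two-sided, and they account for the cancellation caused by the sums in a functional.

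Several ideas in the proofs are borrowed. Continuation to $n=-1$ is the replica method [5], used here only for polynomials in $n$. Separating diagrams by test functions is analogous to the linear independence of homomorphism counts [10]. The survival of only 2-connected graphs recalls Mayer's virial expansion [11]. The splitting of $X$ in Section 5 is that of single world intervention graphs [14].

## 4. Proof of Theorem 1.2

We prove the following statement. Multiplying by $q(\mathbf y)$ gives the theorem.

**Proposition 4.1.** *Let $\Phi,\Psi$ be expressions, and let $W$ be the largest weight of a connected diagram of nonzero index. Every model obeying $\gamma$ satisfies*

$$\min\{1,|\Phi/\Psi-1|\}\le CW.$$

*Some model obeying $\gamma$ satisfies $|\Phi-\Psi|\ge cW$ at some values of the free variables. Its distributions $q$ can be taken from a finite list that does not depend on $\gamma$.*

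*Proof.* **Step 0: Grading.** Order the edges into each vertex by nonincreasing $\gamma$. There are finitely many such orders, so we may fix one and let the constants depend on it.

*Charge* each star to the last of its edges. Let $m(D)\in\mathbb N^{\mathbf E}$ count the stars of $D$ charged to each edge. Then $w(D)=\theta^{m(D)}$.

Given a system, multiply each $h_{v,S}$ by $t_e$, where $e$ is the edge charged. The expressions become rational functions $\Phi(t),\Psi(t)$, both equal to $1$ at $t=0$.

Let $\mathcal M$ be the set of exponents $m$ for which the coefficient of $t^m$ in $\Phi-\Psi$ is nonzero, for some system and some values of the free variables. By Dickson's lemma, its set $\mathcal M_0$ of coordinatewise minimal elements is finite.

The series $\Phi/\Psi-1$ and $\log(\Phi/\Psi)$ are both $\Phi-\Psi$ times a series with constant term $1$. Thus each of their exponents dominates an element of $\mathcal M_0$. At exponents in $\mathcal M_0$, all three series have the same coefficients.

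**Step 1: Expansion in diagrams.** Multiply out the slots of $\Phi_n$. A term chooses at most one function $h_{v,S}$ from each slot. If a bound variable occurs in exactly one chosen function, the term averages to zero. Every other nonconstant term is the image of an embedded diagram. Hence

$$\Phi_n(t)=1+\sum_D\frac{\operatorname{emb}(D,\Phi_n)}{|\operatorname{Aut}D|}\,I(D)\,t^{m(D)}.\tag{4.1}$$

The sum is over isomorphism classes. The factor $I(D)$ is the product of the functions $h$ on the stars of $D$, averaged over its bound nodes.

Each Taylor coefficient of $\Phi_n$ is a polynomial in $n$, and its value at $n=-1$ is the corresponding coefficient of $\Phi$. This follows by induction on the expression from the identity $(1+u)^n=\sum_j\binom nj u^j$.

**Step 2: Test systems.** Fix a diagram $D$ with $N$ bound nodes. A *leg* is a pair consisting of a star and a node on it. Let $\Lambda_v$ be the set of legs at copies of $v$.

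Give $v$ the state space $\{\pm1\}^{\Lambda_v}$, together with one extra state for each free copy of $v$. Set each free variable to its extra state. For $\ell\in\Lambda_v$, let $\varphi_\ell$ be the $\ell$th coordinate on the cube. At the extra state of a free node, let $\varphi_\ell$ be $1$ if $\ell$ is a leg at that node, and $0$ otherwise.

For small $\eta>0$ there is a positive distribution $q_v$ such that, for all nonempty $B\subseteq\Lambda_v$,

$$\mathbb E\prod_{\ell\in B}\varphi_\ell=\begin{cases}\eta&\text{if $B$ is the set of all legs at one bound node,}\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

Indeed, give each extra state mass $\eta$. Then (4.2) prescribes the nonconstant Fourier coefficients of the density on the cube. They are $O(\eta)$, so the density is positive.

Bound nodes have at least two legs, so every $\varphi_\ell$ has mean zero. We therefore obtain a system by putting

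$$h_{v,S}=\sum_{\sigma\text{ of type }(v,S)}\varepsilon_\sigma\prod_{\ell\text{ a leg of }\sigma}\varphi_\ell,$$

with one real parameter $\varepsilon_\sigma$ for each star $\sigma$ of $D$.

A contribution to the coefficient of $\prod_\sigma\varepsilon_\sigma$ in $\Phi_n$ assigns the stars to distinct slots, and so sends legs to variables. By (4.2) and the values at the extra states, it equals $\eta^N$ if this assignment is an embedding, and $0$ otherwise. The coefficient is therefore $\eta^N\operatorname{emb}(D,\Phi_n)$.

By Step 1, the number of embeddings is a polynomial in $n$. The coefficient of $\prod_\sigma\varepsilon_\sigma$ in $\Phi-\Psi$ is then $\eta^N\operatorname{ind}(D)$. Together with (4.1) at $n=-1$, this proves

$$\mathcal M=\{m(D):\operatorname{ind}(D)\ne0\}.$$

**Step 3: Connected diagrams suffice.** Let $m\in\mathcal M_0$, and let $J(h)$ be the coefficient of $t^m$ in $\log(\Phi/\Psi)$.

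Take two systems $h^1,h^2$, graded by the same $t$, and multiply their slots on the product state spaces. Every expression is then the product of its two values, so $\log(\Phi/\Psi)$ is the sum of its two values.

A cross term $h^1_{v,S_1}h^2_{v,S_2}$ has mean zero in each argument and has type $(v,S_1\cup S_2)$. It carries the parameter $t_e$ charged to this type and one further factor of $t$. The product is thus the graded form of a system $h^1+h^2+O(t)$. All coefficients at exponents below $m$ vanish identically, so

$$J(h^1+h^2)=J(h^1)+J(h^2).\tag{4.3}$$

Among diagrams with $m(D)=m$ and nonzero index, choose $D$ with the fewest bound nodes. Suppose it splits into nonempty parts $D^1,D^2$ with no common bound node. Apply (4.3) to their test systems, and compare the coefficients of the product of all the $\varepsilon_\sigma$.

On the right, the coefficient is zero. On the left, a bound variable may now receive one node of $D^1$, one node of $D^2$, or one of each. The coefficient is therefore $\eta^N\sum_{D'}\operatorname{ind}(D')$. This sum includes $D$ and all ways of identifying some bound nodes of $D^1$ with bound nodes of $D^2$ in pairs.

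Every proper identification has the same exponent and fewer bound nodes, so its index is zero. Then $\operatorname{ind}(D)=0$, a contradiction. Thus $D$ is connected. Since all $\theta_e\le1$, we conclude that

$$W=\max_{m\in\mathcal M_0}\theta^m.$$

**Step 4: The lower bound.** Fix a system and values of the free variables for which $t^m$ occurs in $\Phi-\Psi$. We show that $|\Phi-\Psi|\ge c\theta^m$ in some model that obeys $\gamma$ and has the same $q$. Lowering $m$ can only increase $\theta^m$, so we may assume that $m$ is minimal in this particular series.

Write $\Phi-\Psi=R_1/R_2$, where $R_1,R_2$ are polynomials and $R_2(0)=1$. By minimality, $t^m$ occurs in $R_1$.

Consider real $t$ with $|t_e|\le c_0\theta_e$, for a small constant $c_0$. A star containing $e=u\to v$ is charged to an edge no stronger than $e$. Changing $s_u$ therefore changes the right side of (2.1) by $O(c_0\theta_e)$, and this side stays above $1/2$. Every such $t$ thus defines a model obeying $\gamma$, and we may also assume $|R_2(t)|\le2$.

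All norms on a finite-dimensional space of polynomials are equivalent. Rescaling the box to $[-1,1]^{\mathbf E}$ shows that the maximum of $|R_1|$ on it is at least a constant times $\theta^m$. Choosing one system for each $m\in\mathcal M_0$ proves the lower bound.

**Step 5: The upper bound.** Fix a model obeying $\gamma$ and a small $\delta>0$. Call an edge *weak* if $\gamma_e\le\delta/2$, and *strong* otherwise. Let $\mathcal P$ be the complex polydisc on which $t_e=1$ for strong edges and $|t_e|\le\delta/\gamma_e$ for weak edges. Let $t^\circ$ be its center. If $\gamma_e=0$, nothing depends on $t_e$.

At a vertex $v$, let $\bar p_j$ be the average of (2.1) over the parents after the $j$th. The terms charged to the $j$th edge sum to $\bar p_j-\bar p_{j-1}$. Definition 2.1 gives

$$|\bar p_j-\bar p_{j-1}|\le(e^{\gamma_j}-1)\,\bar p_{j-1}.$$

If exactly the first $i$ edges into $v$ are strong, then on $\mathcal P$ the graded right side of (2.1) is

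$$\bar p_i+\sum_{j>i}t_j(\bar p_j-\bar p_{j-1})=\bar p_i\,(1+O(\delta)).$$

So it equals its positive value at $t^\circ$ times $1+O(\delta)$. This property passes to products, reciprocals and averages. The implied constants depend only on $G,\Phi,\Psi$, and in particular not on the state spaces. We can therefore fix $\delta$ so that $g=\Phi/\Psi-1$ is holomorphic on $\mathcal P$, and so that $|g|\le1$ there whenever $g(t^\circ)=0$.

Expand $g$ in the weak variables. The coefficient of a monomial $t^\mu$ is a rational function of the strong variables. It is regular when they are all $0$ and when they are all $1$, since both points give positive models. If it is nonzero at the second point, its Taylor series at the first is nonzero. By Step 0, $\mu$ then dominates the weak part of some $m\in\mathcal M_0$.

If $g(t^\circ)\ne0$, some $m\in\mathcal M_0$ is therefore supported on strong edges. In that case $W\ge(\delta/2)^{|m|}$, and the bound is trivial.

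Otherwise, Cauchy's estimate bounds the coefficient of $t^\mu$ by $\prod_e(\gamma_e/\delta)^{\mu_e}$. Summing geometric series with ratios at most $1/2$ gives

$$|g(\mathbf 1)|\le2^{|\mathbf E|}\sum_{m\in\mathcal M_0}\ \prod_{e\text{ weak}}(\gamma_e/\delta)^{m_e}\le2^{|\mathbf E|}\sum_{m\in\mathcal M_0}(2/\delta)^{|m|}\theta^m\le CW.\qquad\square$$

## 5. Proof of Theorem 1.1

*Proof.* **Step 0: Splitting the treatment.** Let $X$ keep its incoming edges, and transfer its outgoing edges to a new root $X^\sharp$. A model on $G$ gives kernels on the split graph with the same strengths. Write $Q_x$ for their joint law when $X^\sharp=x$. Then

$$Q_x(y)=P_x(y),\qquad Q_x(X=x')=P(x'),\qquad Q_x(y,\mathbf z,X=x)=P(y,\mathbf z,x).$$

It follows that

$$F(x,y)-P_x(y)=\sum_{x'}P(x')\Big[\sum_{\mathbf z}Q_x(\mathbf z\mid X=x)\,Q_{x'}(y\mid\mathbf z,X=x')-Q_x(y\mid X=x')\Big].\tag{5.1}$$

The bracket vanishes when $x'=x$.

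Let $L^-$ denote atoms of the split graph without the edges out of $X^\sharp$. Take free copies $a,a'$ of $X$, a free copy $b$ of $X^\sharp$, and a free copy $y$ of $Y$. Define

$$\Phi=\frac1{L^-(a)}\ \mathbb E_{\mathbf z}\Big[L^-(\mathbf z,a)\,\frac{L(y,\mathbf z,a',b)}{L(\mathbf z,a',b)}\Big],\qquad\Psi=\frac{L^-(y,a')}{L^-(a')}.$$

Suppose that $q_{X^\sharp}$ is the point mass at $x$ and that $(a,a',b)=(x,x',x')$. Then $q(y)\Phi$ and $q(y)\Psi$ are the two terms in the bracket. Both are continuous in $q_{X^\sharp}$, so the upper bound of Proposition 4.1 applies to them.

**Step 1: From diagrams to sheets.** Let $D$ be connected with nonzero index. It embeds in $\Phi_n$ or $\Psi_n$ for some $n$. No bound copy of $X$, $X^\sharp$ or $Y$ occurs in two slots, so $D$ has no such bound node.

The diagram has a star at $y$. Otherwise all the functions $h_{Y,S}$ of its test system vanish, giving $\Phi=\Psi=1$ and index zero. By connectedness, $D$ can embed only in the part of $\Phi_n$ under $\mathbb E_{\mathbf z}$, or in the atom $L^-(y,a')$ of $\Psi_n$. Each has one variable for each vertex of $\mathbf Z$, so $D$ has at most one copy of each such vertex.

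Group the stars of $D$ into classes connected through copies of inner vertices. Inner variables belong to a single atom, so each class embeds in one atom. It has at most one copy of each vertex and one star at each head, and is therefore a sheet.

Let $H_1$ be the class containing $y$. Let $H_0$ be the class containing $a$, if there is one. Each is unique, since only one available slot contains $y$ and at most one contains $a$. The class $H_0$ must embed in $L^-(\mathbf z,a)$, so it contains neither $y$ nor $b$. We obtain a list satisfying (a) and (b).

Conversely, every such list defines a connected diagram. The sheets share their $\mathbf Z$ nodes and have separate inner nodes. The vertex $X$ becomes $b$ as a parent, $a$ as a head in $H_0$, and $a'$ as a head elsewhere.

**Step 2: Computing the index.** Number the $n+2$ atoms under $\mathbb E_{\mathbf z}$ so that $L^-(\mathbf z,a)$ is atom $0$ and $L(y,\mathbf z,a',b)$ is atom $1$. An embedding is exactly an assignment of sheets to atoms with the following properties:

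- $H_0$ goes to atom $0$, and $H_1$ goes to atom $1$.
- The other sheets containing $X$ avoid atom $0$.
- Overlapping sheets go to different atoms.

These are the proper colorings of $\Gamma$ with $n+2$ colors in which the adjacent vertices $0$ and $1$ have prescribed colors. Their number is

$$\frac{\chi_\Gamma(n+2)}{(n+2)(n+1)},$$

and this polynomial has value $\chi'_\Gamma(1)$ at $n=-1$.

Let $\iota$ be the number of embeddings in $L^-(y,a')$. It is $1$ if $H_0=\varnothing$, no sheet has an edge out of $X$, and no two sheets overlap. Otherwise it is $0$. Hence

$$\operatorname{ind}(D)=\chi'_\Gamma(1)-\iota.\tag{5.2}$$

**Step 3: The upper bound.** Suppose that $\operatorname{ind}(D)\ne0$. If $\iota=0$, Lemma 2.3 gives (c). A failure of (d) would force $\iota=1$, so the list is an obstruction.

If $\iota=1$, at most one sheet contains $X$. Some $H_j$ with $j\ge2$ must contain it, since otherwise $01$ is the only edge of $\Gamma$ and (5.2) is zero. Moving this sheet to position $0$ gives an obstruction of the same weight.

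Thus every connected diagram of nonzero index has weight at most $W(\gamma)$. When $CW(\gamma)<1$, Proposition 4.1 bounds the bracket in (5.1) by $CW(\gamma)\,Q_x(y\mid X=x')$ in absolute value. Summing over $x'$ and $y$ gives the upper bound. When $CW(\gamma)\ge1$, there is nothing to prove.

**Step 4: Small obstructions suffice.** Let $G$ have $\nu$ vertices. The *features* of a sheet are its properties of the forms "contains $v$" and "has $v$ as a head". Call $H_j$, with $j\ge2$, *redundant* if each pair of its features, equal or distinct, is shared by three other sheets among $H_2,\dots,H_r$.

Deleting a redundant sheet preserves (a) and (b), and does not decrease the weight. The block retains a triangle, formed by three sheets with a common head, so (d) holds.

For (c), remove any further vertex from the block. A path through $j$ enters and leaves by two features of $H_j$. It can be rerouted through a remaining sheet with both features. The block therefore stays 2-connected.

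If no sheet is redundant, each of $H_2,\dots,H_r$ has a pair of features held by at most three of these sheets. There are at most $2\nu$ features, so $r-1\le12\nu^2$. Hence $W(\gamma)$ is attained on a finite set of obstructions that does not depend on $\gamma$.

**Step 5: The lower bound.** Fix an obstruction, with diagram $D$. It has $\iota=0$. Otherwise every edge of $\Gamma$ meets $0$, so (c) forces a single edge and (d) fails. By (5.2) and Lemma 2.3, $\operatorname{ind}(D)\ne0$.

To prevent cancellation in (5.1), we make $X$ binary, with states $x,x'$. Use the test system of $D$, with two changes:

- For legs at $X^\sharp$, put $\varphi(x)=0$ and $\varphi(x')=1$. Let $q_{X^\sharp}$ be the point mass at $x$.
- For legs at $X$, put $\varphi(x)=-\rho$ and $\varphi(x')=1$, where $\rho=q_X(x')/q_X(x)>0$.

These functions have mean zero. For small $t$, the system defines a positive model on $G$, and

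$$F(x,y)-P_x(y)=P(x')\,q(y)\,(\Phi-\Psi).$$

A star with head $X$ can now be placed at either $a$ or $a'$. The coefficient of $\prod_\sigma\varepsilon_\sigma$ in $\Phi-\Psi$ is therefore

$$\eta^N\sum_{D'}(-\rho)^{j(D')}\operatorname{ind}(D').\tag{5.3}$$

Here $D'$ ranges over the labelings of these heads by $a$ and $a'$, and $j(D')$ counts the labels $a$.

If $H_0=\varnothing$, the constant term of this polynomial in $\rho$ is $\eta^N\operatorname{ind}(D)\ne0$.

If $H_0\ne\varnothing$, consider the linear term. Each labeling with one $a$ has index $0$ or $\chi'_{\Gamma'}(1)$, where $\Gamma'$ is its overlap graph. The nonisolated vertices of $\Gamma'$ are the sheets that contain $X$ or $Y$ or overlap another sheet. Their number does not depend on the labeling. By Lemma 2.3, all the nonzero indices have the same sign. One of them is $\operatorname{ind}(D)$, so the linear term is nonzero.

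In both cases we can fix $\rho$ and the $\varepsilon_\sigma$ so that $t^{m(D)}$ occurs in $\Phi-\Psi$. The argument of Section 4, Step 4 gives a model obeying $\gamma$ with $|\Phi-\Psi|\ge c\,w(D)$. In these models, $P(x')q(y)$ is bounded below. Taking the least constant over the finite set of obstructions from Step 4 completes the proof. $\square$

## 6. Proofs of Corollary 3.5 and Theorem 3.6

*Proof of Corollary 3.5.* Let $K$ be the union of the sheets of an obstruction. Then $F$ is invalid in $K$, and the obstruction has weight at most $w(K)$. This gives the upper bound.

For the lower bound, let $F$ be invalid in $K$. Every subgraph of $K$ has weight at least $w(K)$. We find an obstruction of weight at least $w(K)^2$.

We first give a construction for paths with colliders. Suppose a path from $X$ to $Y$ has a collider and is open given $\mathbf Z$ in $K_{\overline X}$ or in $K_{\underline X}$. In that graph, choose a directed path from each collider to $\mathbf Z$, stopping at its first vertex in $\mathbf Z$.

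Let $H_1$ consist of these directed paths and the part of the open path from its first collider to $Y$. Let $H_2$ consist of the same directed paths and the part from $X$ to the last collider. Both are sheets, and every vertex of $\mathbf Z$ that occurs is a head in both. With $H_0=\varnothing$, the overlap graph is a triangle, and we have the required obstruction.

If (ii) fails in $K$, either this construction applies or a directed path from $X$ to $Y$ avoids $\mathbf Z$. Such a path is itself an obstruction.

Suppose now that (ii) holds. Then (i) fails, so $K_{\underline X}$ has a trek $\pi_0$ from $X$ whose only vertex in $\mathbf Z$ is its last. There are three cases.

1. Some trek $\pi$ from $X$ to $Y$ in $K_{\underline X}$ avoids $\mathbf Z$. Take $H_0=\pi_0$ and $H_1=\pi\cup\pi_0$.
2. Some such trek meets $\mathbf Z$. Cut it at its vertices in $\mathbf Z$. Take the first segment as $H_0$, the last as $H_1$, and the others as further sheets. No two overlap, and the total weight is that of the trek.
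3. There is no such trek. Then $P_x(y)=P(y\mid x)$ by Rule 2 of do-calculus. If $X\perp Y\mid\mathbf Z$ held in $K_{\underline X}$, Rule 2 and (ii) would make $P(y\mid\mathbf z,x')$ independent of $x'$. Then $F=P(y\mid x)$ would be valid. So there is an open path given $\mathbf Z$ in $K_{\underline X}$. It has a collider, and the construction above applies.

Finally, when only one edge is restricted, every obstruction has weight an integer power of $\gamma$. This gives the last assertion. $\square$

*Proof of Theorem 3.6.* By Section 5, Step 4, there is an obstruction with the fewest stars that has polynomial size, if any obstruction exists. Conditions (a)–(d) can be checked in polynomial time, so the problem is in NP.

For hardness, we reduce from Set Cover [9]. Let $S_1,\dots,S_l$ be nonempty sets with union $\{1,\dots,k\}$, and let $\kappa$ be the least size of a cover. Start with the chain of Example 3.3. For each $j$, add an inner vertex $T_j$, the edge $T_j\to Y$, and the edges $Z_i\to T_j$ for $i\in S_j$. We claim that

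$$\omega(G)=k+1+\kappa.$$

Take the chain together with all edges at the vertices $T_j$ of a smallest cover. This subgraph is a sheet, and as $H_1$ it forms an obstruction with $k+1+\kappa$ stars.

Conversely, the chain is the only path from $X$ to $Y$ that is open given $\mathbf Z$, and (i) holds because $X$ has no parents. Every obstruction therefore uses every edge of the chain. Set aside its star with head $Y$ and one star with head $Z_i$ for each $i$.

By (b), each $Z_i$ lies on a remaining star. That star has head $Z_i$, or it has head $T_j$ with $i\in S_j$. For each remaining star with head $T_j$, choose the set $S_j$. For each with head $Z_i$, choose any set containing $i$. The chosen sets form a cover, so at least $\kappa$ stars remain. $\square$

## 7. Concluding Remarks and Further Questions

We have determined the worst-case bias of the front-door functional, and of every functional in Definition 2.2, up to factors independent of the edge strengths and state spaces. The bias depends on more than the paths that violate a criterion, because other edges decide which contributions survive the sum over the mediators.

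Our constants depend on the graph, and we have not tried to optimize them. Sharp constants would turn these results into numerical sensitivity bounds. For several treatments, Theorem 1.2 gives the order through the index, but we do not have a description as simple as Definition 3.2. It would also be useful to know which other identifying functionals have an index that can be read from the connectivity of an overlap graph.
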